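\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\qedwhite}{\hfill\ensuremath{\Box}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}

\title{Why Are Solutions Connected in Deep Networks?\\ A Short Proof by Induction on Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Nguyen, Br\'echet and Mondelli showed that any two parameter vectors of a deep network are joined by a piecewise linear path whose loss is controlled by the endpoints and by small subnetworks retrained on their intermediate features. Their proof \emph{(i)} sparsifies each endpoint layer by layer, \emph{(ii)} rearranges the surviving neurons by continuous swaps, and \emph{(iii)} joins the two sparse networks. We prove the same theorem, with the same bound and assumptions, by a single induction on depth that needs none of these stages. The base case is the convexity of the loss of a linear model. The inductive step adds four line segments, each of which changes only first-layer neurons that the rest of the network ignores.
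\end{abstract}

\section{Introduction}

This note gives a short proof of a general sufficient condition for mode connectivity, the observation that independently trained neural networks can often be joined by a path of low loss \cite{draxler,garipov}. Kuditipudi et al.\ \cite{kuditipudi} proved that such a path exists between dropout stable solutions, whose loss barely grows when half of the neurons are deleted and the others are rescaled. Nguyen, Br\'echet and Mondelli \cite[Theorem 4.1]{nbm} weakened this hypothesis considerably. They ask only that, at each layer, a subset of the features can be turned into a good prediction by \emph{some} sufficiently small subnetwork.

The proof in \cite{nbm} works on many layers at once. It first builds a path that exchanges an active neuron with an empty one. It then runs a sparsification procedure from the last hidden layer to the first. Each round installs a parallel subnetwork, transfers the output to it, erases the old branch, and swaps neurons in all higher layers to restore the position of the empty ones. Afterwards the two sparsity patterns are aligned by more swaps, and a separate argument connects the two sparse networks.

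{\bf Main contributions.} We reprove this result in full (Theorem \ref{thm:main}). The argument uses no external result, and it is simpler in three respects.
\begin{itemize}
\item There is no swapping lemma and no sparsification procedure. The positions of the active neurons above the first layer are never tracked.
\item There is no separate argument for aligning and connecting two sparse networks. That task is an instance of the induction hypothesis.
\item The inductive step adds only one kind of segment, along which the output is visibly constant. Convexity is used once, for networks without hidden layers.
\end{itemize}

{\bf Proof techniques.} Once the first layer is frozen, the remaining layers form a shallower network, the \emph{tail}, whose data are the first-layer features. The hypothesis of the theorem passes from a network to its tail. It also holds automatically for every tail of low loss that uses at most half of each hidden layer. Hence the theorem at depth $L-1$ lets us exchange such tails at will, and only the first layer remains to be moved. We rewrite it in two parts, each time attaching a tail that reads only the other part. The whole construction is displayed in \eqref{eq:chain}.

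\section{Further Related Work}

The closest works are \cite{nbm}, which contains the only previous proof of Theorem \ref{thm:main} known to us, and its predecessor \cite{kuditipudi}. Both follow the plan of sparsifying, permuting and connecting. Our path is ultimately made of the two elementary moves of \cite{kuditipudi}: interpolating the output layer, and changing neurons whose outgoing weights vanish. Copying a neuron into an unused position also appears in \cite{nguyen21,nbm}. Our Claim \ref{cl:narrow} is the observation behind \cite[Corollary 4.2]{nbm}. There it serves to derive a consequence of the theorem, while here it closes the induction.

Other ingredients have precedents too. Freeman and Bruna \cite{freeman} argue by induction on depth for deep \emph{linear} networks. For one hidden layer, they route both endpoints through a common small network; see also \cite{baturin}, and \cite[Theorem 3]{kuditipudi} for a deep version under noise stability. Nguyen \cite{nguyen19,nguyen21} proves that sublevel sets are connected when the first layer is wider than the sample size. He makes the two first layers equal, regards their features as new data, and applies a separate theorem on linearly independent inputs. Our contribution is to notice that the theorem of \cite{nbm} reduces in this way \emph{to itself}, and that this reduction is a complete proof.

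A complementary line of work shows that the solutions found by training wide networks are dropout stable \cite{shevchenko}, or linearly connected up to a permutation of the neurons \cite{ferbach}. No training algorithm plays a role below.

\section{Preliminaries}

We keep the setting of \cite{nbm}. Write $[n]=\{1,\ldots,n\}$ and $[m,n]=\{m,\ldots,n\}$. A network with $L\ge1$ layers and widths $n_0,\ldots,n_L$ is given by weights $W_l\in\RR^{n_{l-1}\times n_l}$, $l\in[L]$, and biases $b_l\in\RR^{n_l}$, $l\in[L-1]$. These form a point $\theta$ of the parameter space $\Omega$. For an activation $\sigma:\RR\to\RR$, applied entrywise, the features are
\begin{equation*}
f_l(\theta,x)=
\begin{cases}
x, & l=0,\\
\sigma(W_l^Tf_{l-1}(\theta,x)+b_l), & l\in[L-1],\\
W_L^Tf_{L-1}(\theta,x), & l=L.
\end{cases}
\end{equation*}
Layers $1,\ldots,L-1$ are called hidden. The loss under a distribution $\D$ of pairs $(x,y)$ is
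\begin{equation*}
\Phi(\theta)=\E_{\D}\,\Psi(f_L(\theta,x),y),
\end{equation*}
where $\Psi$ is convex in its first argument. As in \cite{nbm}, functions are understood to be measurable and $\Phi$ is real-valued. Nothing else is assumed about $\sigma$ or $\D$.

A family $\I=(\I_1,\ldots,\I_{L-1})$ is \emph{admissible} if $\I_l\subseteq[n_l]$ and $|\I_l|\ge n_l/2$ for all $l$. We put $\I_0=[n_0]$, and write $f_{l,\I_l}$ for the entries of $f_l$ indexed by $\I_l$. For $l\in[0,L-1]$, a \emph{subnetwork} $\xi_l$ is any network of the above form with $L-l$ layers and widths
\begin{equation}\label{eq:widths}
|\I_l|,\quad n_{l+1}-|\I_{l+1}|,\quad\ldots,\quad n_{L-1}-|\I_{L-1}|,\quad n_L .
\end{equation}
A hidden width may be zero, in which case empty sums are zero. Let $h_L(\xi_l,z)$ be the output of $\xi_l$ on input $z$. Its loss on the selected features of $\theta$ is
\begin{equation*}
R_l(\theta,\I,\xi_l)=\E_{\D}\,\Psi\big(h_L(\xi_l,f_{l,\I_l}(\theta,x)),y\big).
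\end{equation*}

\section{Main Result: Statement and Discussion}

The following is Theorem 4.1 of \cite{nbm}. Section \ref{sec:pf} contains the new proof.

\begin{theorem}\label{thm:main}
For all $\theta_0,\theta_1\in\Omega$ and $\epsilon>0$, some continuous piecewise linear path $\theta:[0,1]\to\Omega$ from $\theta_0$ to $\theta_1$ satisfies, for every $t\in[0,1]$,
\begin{equation}\label{eq:main}
\Phi(\theta(t))\le\max_{i\in\{0,1\}}\max\Big(\Phi(\theta_i),\ \min_{\I\ \mathrm{admissible}}\ \max_{l\in[0,L-1]}\ \inf_{\xi_l}R_l(\theta_i,\I,\xi_l)+\epsilon\Big).
\end{equation}
\end{theorem}

{\bf Scope.} The minimum is taken separately for the two endpoints, so their optimal sets may differ in both position and size. The infima need not be attained. Our proof covers all these cases at once, and it applies verbatim to networks without biases. The results of \cite{nbm} on dropout stability, on widths of order the square root of the sample size, and on linearly separable features are deduced there from this statement.

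{\bf Number of segments.} The theorem does not restrict the number of segments, and we do not try to keep it small. Our inductive step uses four segments and five paths of depth $L-1$, which gives at most $2\cdot5^{L-1}-1$ segments, whatever the widths. The count is polynomial in the network size for the construction of \cite{nbm}, which is therefore preferable for tracing a path numerically in a very deep network.

\section{Proof of Theorem \ref{thm:main}}\label{sec:pf}

Fix a real number $c$. We write $\theta\sim\theta'$ if the two points are joined by a continuous piecewise linear path on which $\Phi\le c$. We call $\theta$ \emph{good} if $\Phi(\theta)\le c$ and there are an admissible family $\I$ and subnetworks $\xi_0,\ldots,\xi_{L-1}$ with $R_l(\theta,\I,\xi_l)\le c$ for all $l$. These sets and subnetworks are the \emph{witnesses} of $\theta$.

We call a network \emph{narrow} if, in each hidden layer $p$, only the first $\lfloor n_p/2\rfloor$ neurons may have nonzero outgoing weights. A network with hidden widths at most $n_p/2$ can be \emph{padded} to a narrow one with hidden widths $n_p$ and the same output, by appending neurons whose weights are all zero. This applies to every subnetwork, since $n_p-|\I_p|\le n_p/2$.

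\begin{claim}\label{cl:narrow}
A narrow network $\theta$ with $\Phi(\theta)\le c$ is good.
\end{claim}

{\bf Proof of Claim \ref{cl:narrow}:}
For each hidden layer $p$, let $\I_p$ consist of its first $\lceil n_p/2\rceil$ neurons, so that $n_p-|\I_p|=\lfloor n_p/2\rfloor$. Let $\xi_l$ be the part of $\theta$ above layer $l$, restricted to the inputs $\I_l$ and to the first $\lfloor n_p/2\rfloor$ neurons of each hidden layer $p>l$. Every discarded neuron has zero outgoing weights, so $R_l(\theta,\I,\xi_l)=\Phi(\theta)\le c$. \qedwhite

{\bf Proof of Theorem \ref{thm:main}:}
Let $c$ be the right-hand side of \eqref{eq:main}. Both endpoints are good, because for a minimizing family each infimum is at most $c-\epsilon<c$. Keeping this number $c$ fixed, we prove by induction on $L$ that
\begin{center}
\emph{for all widths and all data distributions, any two good points satisfy $\theta_0\sim\theta_1$.}
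\end{center}
If $L=1$, then $\Phi$ is convex and the segment from $\theta_0$ to $\theta_1$ suffices.

Let $L\ge2$. Write a point as $(A,T)$, where the $j$-th column of $A$ holds the incoming weights and bias of neuron $j$ of layer $1$, and the tail $T$ holds all other parameters. The tail is a network with $L-1$ layers, whose input layer is layer $1$. Its loss under the distribution $\D_A$ of $(f_1,y)$, which does not depend on $T$, is $\Phi(A,T)$. So the induction hypothesis gives
\begin{equation}\label{eq:ih}
(A,T)\sim(A,T')\qquad\text{whenever $T$ and $T'$ are good for $\D_A$.}
\end{equation}
A tail $T$ is good for $\D_A$ in each of the following cases.
\begin{itemize}
\item[(a)] $T$ is narrow and $\Phi(A,T)\le c$. This is Claim \ref{cl:narrow}.
\item[(b)] $(A,T)$ is good. Indeed, its witnesses $\I_2,\ldots,\I_{L-1}$ and $\xi_1,\ldots,\xi_{L-1}$ serve for $T$, once $\xi_1$ is given zero weights on the inputs outside $\I_1$.
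\end{itemize}

Now let $\theta_i=(A_i,T_i)$, $i\in\{0,1\}$, be good with witnesses $\I^{(i)}$ and $\xi^{(i)}_l$. Put $\J_i=[n_1]\setminus\I^{(i)}_1$, and assume by symmetry that $|\J_0|\le|\J_1|$. Split $\xi^{(0)}_0$ into its first layer $U$, which has $|\J_0|$ columns, and its tail $Q$.

Choose a first layer $B$ in which each of $\J_0$ and $\J_1$ holds a complete copy of $U$. To obtain one, put the columns of $U$ in the positions $\J_0$, repeat those lying in $\J_0\setminus\J_1$ at distinct positions of $\J_1\setminus\J_0$, and set the other columns to zero. There is room because $|\J_0\setminus\J_1|\le|\J_1\setminus\J_0|$. For each $i$, let
\begin{itemize}
\item $M_i$ be the first layer that equals $B$ on $\J_i$ and $A_i$ elsewhere;
\item $P_i$ be $\xi^{(i)}_1$, padded to a narrow tail and attached to the neurons $\I_1^{(i)}$;
\item $Q_i$ be $Q$, padded to a narrow tail and attached to the copy of $U$ in $\J_i$, each input of $Q$ being matched with its own column of $U$.
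\end{itemize}
Both tails have zero weights on the first-layer neurons to which they are not attached. Thus $P_i$ ignores $\J_i$, and $Q_i$ ignores its complement. We claim that
\begin{equation}\label{eq:chain}
\theta_i=(A_i,T_i)\ \sim\ (A_i,P_i)\ \longrightarrow\ (M_i,P_i)\ \sim\ (M_i,Q_i)\ \longrightarrow\ (B,Q_i),
\end{equation}
where each arrow is a line segment on which $\Phi\le c$.

The first segment changes only columns in $\J_i$, which $P_i$ ignores. Its loss is therefore constant and equal to $R_1(\theta_i,\I^{(i)},\xi_1^{(i)})\le c$. The second changes only columns outside $\J_i$, which $Q_i$ ignores. Its loss is constant and equal to $R_0(\theta_0,\I^{(0)},\xi_0^{(0)})\le c$. Hence (a) applies at the four ends of these segments, and (b) applies at $\theta_i$. So \eqref{eq:ih} yields both relations $\sim$ in \eqref{eq:chain}, and it also yields $(B,Q_0)\sim(B,Q_1)$. Altogether,
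\[
\theta_0\sim(B,Q_0)\sim(B,Q_1)\sim\theta_1 ,
\]
which completes the induction. \qedwhite

\section{Concluding Remarks}

The connectivity theorem of \cite{nbm} comes down to two properties of its hypothesis: it is inherited by tails, and it holds for all narrow networks of low loss. Given these, the only layer that has to be moved by hand is the first.

The proof also shows that the width $n_p-|\I_p|$ in \eqref{eq:widths} matters only for $p=l+1$. If $\xi_l$ is instead given $\lfloor n_p/2\rfloor$ neurons in every hidden layer $p\ge l+2$, then Claim \ref{cl:narrow}, case (b) and the padding are unaffected. So \eqref{eq:main} remains true with these larger subnetworks, which can only lower the bound. This suggests a question: \emph{is there a natural class of tails, wider than half of the network, that can replace the narrow ones in the induction?}

\end{document}
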